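# Worst-Case Sensitivity of the Quantity of Interest without Strict Complementarity: A Convex Problem for Distributed Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper is concerned with the largest change of a quantity of interest when the data of a control-constrained PDE optimization problem vary in a ball. Without strict complementarity, the search for the worst direction is a nonconvex problem with complementarity constraints. We assume that the controls live on a nonatomic measure space, that the reduced Hessian is a coercive compact perturbation of a multiple of the identity, and that the perturbations contain a distributed $L^2$ component, such as a change of the reference control. Under an operator inequality, the first order worst case is then exactly the value of one convex problem. The inequality holds for linear-quadratic tracking problems whose data are measured in the norm of the cost functional. Without it, a convex problem gives the worst case up to an explicit factor. For linear-quadratic problems satisfying the inequality and affine quantities of interest, exactness extends to finite radii: to all radii for one-sided bounds, and to small radii for two-sided bounds under regularity and nondegeneracy assumptions. Exact evaluation becomes NP-hard if nonatomicity, the distributed component, or the inequality is dropped.

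**Key words.** sensitivity analysis, quantity of interest, strict complementarity, relaxation, hidden convexity

**AMS subject classifications.** 49K40, 49J45, 90C31, 90C33

## 1. Introduction

We study PDE-constrained optimization problems with pointwise bounds on the control and uncertain data. A quantity of interest is evaluated at the optimal solution, and we ask how much it can change when the data vary in a ball.

Under strict complementarity, the first order answer is the norm of the gradient. Griesse and Vexler [8] obtain this gradient from one linear dual problem, whatever the dimension of the parameter space. They observe that their argument appears to require strict complementarity, because the directional derivative is otherwise nonlinear. In that case each direction selects its own subset of the weakly active set. Can a single tractable problem still replace the search over all directions?

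For finite-dimensional controls the search is NP-hard. Our main result is that, for distributed controls and perturbations satisfying Assumption 2.2 and inequality (2.2), it is equivalent to one convex problem. This problem is obtained by dropping the complementarity condition and penalizing it with one particular finite weight. For linear-quadratic problems with one-sided bounds, the same construction describes all solutions attainable from a ball of any radius, however much the active set moves. Table 3.1 summarizes the first order results.

We next relate these results to the literature. Directional differentiability is well understood [2, 8, 11], and dominant perturbation directions are computed in [9] for the differentiable case. Strong stationarity conditions, going back to [14], can decide whether an ascent direction exists, but they do not give the steepest slope. Global methods for bilevel optimal control with finitely many parameters are developed in [3].

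Two of our ingredients are known. The first is the use of the complementarity product to obtain convex bounds; see [1, 5] and the gap functions of [6, 10]. The second is that rapid oscillation convexifies pointwise constraints; see [4] and, for weak closures of pointwise defined sets, [13]. Results in a similar spirit are the lossless S-procedure [12] and Polyak's theorem on smooth images of small balls [16]. The new observation, to our knowledge, is that the two ingredients match: the price of the oscillations is exactly the penalty that makes the problem convex.

**Problem setting.** Let $\omega$ be a finite measure space such that $\mathcal Q=L^2(\omega)$ is separable, and let $\mathcal P$ be a separable Hilbert space of perturbations. A *box* is a set
$$C=\{q\in\mathcal Q: b_-\le q\le b_+\text{ a.e.}\},$$
where $b_-\le b_+$ are measurable, may take the values $-\infty$ and $+\infty$, respectively, and are square integrable where finite. We call $C$ *one-sided* if at almost every point $b_-=-\infty$, or $b_+=+\infty$, or $b_-=b_+$.

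The state equation determines $u=u(q,p)$. After eliminating it, the problem reads
$$\text{minimize } F(q,p)=J(u(q,p),p)+\frac\alpha2\|q-\bar q(p)\|^2\quad\text{over } q\in\mathcal Q_{ad},\tag{OP$(p)$}$$
with $\alpha>0$ and a box $\mathcal Q_{ad}$. The quantity of interest is likewise written as $I(q,p)$. The reference parameter is $p=0$. With the local solution $Q(p)$, we set
$$i(p)=I(Q(p),p),\qquad V(\delta)=\sup_{\|p\|\le\delta}i(p).$$
Lower extremes are obtained by replacing $I$ with $-I$.

Section 2 states the assumptions and a uniform expansion of $i$. Section 3 derives the convex problem and examines the hypotheses. Section 4 contains two examples solved in closed form.

## 2. Directional derivatives

The following assumption is in force throughout.

**Assumption 2.1.**

1. Near $(q_0,0)$, $F$ is twice and $I$ is once continuously differentiable.
2. $q_0\in\mathcal Q_{ad}$, and $\xi_0=F'_q(q_0,0)$ satisfies $(\xi_0,y-q_0)\ge0$ for all $y\in\mathcal Q_{ad}$.
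3. The reduced Hessian $H=F''_{qq}(q_0,0)$ is coercive, and $K=H-\alpha\,\mathrm{id}$ is compact.

These properties follow from the hypotheses of [8, Theorem 3.12]. In particular, every term of $K$ contains an operator that is compact by [8, Assumption 3.10]. By Robinson's implicit function theorem [17], the first order condition has a locally unique solution $Q(p)$, which is Lipschitz continuous in $p$. We write
$$B=-F''_{qp}(q_0,0)\in\mathcal L(\mathcal P,\mathcal Q),\qquad g=I'_q(q_0,0),\qquad \ell=I'_p(q_0,0).$$

For any box $C$ and $h\in\mathcal Q$, the problem
$$q\in C,\qquad (Hq-h,y-q)\ge0\quad\forall y\in C\tag{2.1}$$
has a unique solution. By coercivity, it depends Lipschitz continuously on $h$.

**Assumption 2.2** (distributed perturbations).

1. The measure on $\omega$ is nonatomic.
2. There is $m>0$ such that $BB^*-m\,\mathrm{id}$ is compact.

Convexity will follow from the additional inequality
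$$H\succeq\frac\alpha m\,BB^*.\tag{2.2}$$

*Remark* 2.3. Let $S$ be a compact linear control-to-observation map, and consider
$$F(q,p)=\tfrac12\|Sq-u_d-p_1\|^2+\tfrac\alpha2\|q-\bar q-p_2\|^2,\qquad\|p\|^2=\gamma\|p_1\|^2+\alpha\|p_2\|^2 .$$
Then $H=\alpha+S^*S$ and $BB^*=\alpha+\gamma^{-1}S^*S$. Thus $m=\alpha$, and (2.2) holds for $\gamma\ge1$. The value $\gamma=1$ gives the norm of the cost functional. If only $\bar q$ is perturbed, (2.2) reduces to $K\succeq0$.

The critical cone is the one-sided box
$$\widehat{\mathcal Q}=\{q\in\mathcal Q:\ q=0\text{ where }\xi_0\ne0,\ \ q\ge0\text{ where }q_0=b_-,\ \ q\le0\text{ where }q_0=b_+\}.$$
We denote the pointwise projection onto it by $\widehat\Pi$, and its dual cone by $\widehat{\mathcal Q}^*=\{\xi:(\xi,y)\ge0\ \forall y\in\widehat{\mathcal Q}\}$. Let $Q'(p)$ be the solution of (2.1) with $C=\widehat{\mathcal Q}$ and $h=Bp$. This is the directional derivative of [8, Corollary 3.13]. The *worst-case sensitivity* is
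$$s=\sup_{\|p\|\le1}\big[(g,Q'(p))+(\ell,p)\big].\tag{2.3}$$

The next lemma shows that $s$ governs $V$, although $Q$ itself need not be uniformly directionally differentiable in $L^2$.

**Lemma 2.4.** *As $\|p\|\to0$, we have $i(p)=i(0)+(g,Q'(p))+(\ell,p)+o(\|p\|)$. Hence $V(\delta)=i(0)+s\delta+o(\delta)$.*

*Proof.* Put $\Delta=Q(p)-q_0=O(\|p\|)$. Then $F'_q(Q(p),p)=\xi_0+H\Delta-Bp+\rho$ with $\rho=o(\|p\|)$. Let $\Pi$ be the projection onto $\mathcal Q_{ad}$. The first order conditions give
$$\Delta=\Pi(d_0+e)-\Pi(d_0),\qquad d_0=q_0-\xi_0/\alpha,\qquad e=(Bp-\rho-K\Delta)/\alpha .$$
Let $\eta(x)\in(0,\infty]$ be the distance from $d_0(x)$ to $\{b_-(x),b_+(x)\}\setminus\{d_0(x)\}$. The function $r=\Delta-\widehat\Pi(e)$ satisfies $|r|\le2|e|$ and vanishes outside $A=\{|e|\ge\eta\}$.

Since $\|e\|=O(\|p\|)$, the measure of $A$ tends to zero. For each $\varphi\in\mathcal Q$ we therefore have $|(r,\varphi)|\le2\|e\|\,\|\chi_A\varphi\|=o(\|p\|)$. Thus $r/\|p\|\rightharpoonup0$, and compactness gives $Kr=o(\|p\|)$.

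The identity $\Delta-r=\widehat\Pi(e)$ says that $\Delta-r$ solves (2.1) on $\widehat{\mathcal Q}$ with $h=Bp-\rho-Kr$. Hence $\Delta-r=Q'(p)+o(\|p\|)$. Expanding $I$ and using $(g,r)=o(\|p\|)$ proves the first claim. The second follows because $Q'$ is positively homogeneous. ∎

## 3. Worst-case analysis

### 3.1. Outline of ideas

Suppose that $B=\mathrm{id}$ and that the constraint is $q\ge0$. The derivative $q=Q'(p)$ is characterized by
$$\xi=\alpha q+Kq-p,\qquad q\ge0,\qquad\xi\ge0,\qquad q\,\xi=0 .$$
A pair with $q>0$ and $\xi>0$ violates complementarity. It is, however, the average of the two admissible pairs $(q+\xi/\alpha,0)$ and $(0,\alpha q+\xi)$, with weight $\theta=\alpha q/(\alpha q+\xi)$ on the first.

On a nonatomic space we can alternate rapidly between these pairs. The compact operator $K$ sees only the average. The perturbation oscillates, and its squared norm increases by $4\alpha(q,\xi)$. The total cost is
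$$\|p\|^2+4\alpha(q,\xi)=\|p-2\alpha q\|^2+4\alpha(Kq,q),$$
which is convex in $(q,p)$ whenever $K\succeq0$.

### 3.2. The attainable set of an affine problem

Fix a box $C$ and $f\in\mathcal Q$. Let $T(p)$ be the solution of (2.1) with $h=f+Bp$. For $q\in C$ and $\lambda>0$, define
$$\xi(q,p)=Hq-Bp-f,\qquad G(q,p)=\sup_{y\in C}(\xi(q,p),q-y),\qquad E_\lambda=\|p\|^2+2\lambda G .$$
Maximizing pointwise, with the convention $0\cdot\infty=0$, gives
$$G=\int_\omega\xi^+(q-b_-)+\xi^-(b_+-q)\;dx\in[0,\infty].\tag{3.1}$$

**Lemma 3.1.** *Let $\lambda>0$ and $D_\lambda=H-\frac\lambda2BB^*$.*

(a) *$E_\lambda(q,p)\ge\|p\|^2$ on $C\times\mathcal P$, with equality if and only if $q=T(p)$.*

(b) *The sublevel sets of $E_\lambda$ in $C\times\mathcal P$ are bounded.*

(c) *If $D_\lambda\succeq0$, then $E_\lambda$ is convex. If $D_\lambda\succeq0$ or $D_\lambda$ is compact, then $E_\lambda$ is weakly sequentially lower semicontinuous.*

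*Proof.* Part (a) restates (2.1). For (b), a bound on $E_\lambda$ bounds $\|p\|$ and $(Hq-Bp-f,q-y_0)$ for a fixed $y_0\in C$. Coercivity then bounds $q$. For (c), completing the square gives
$$E_\lambda=\|p-\lambda B^*q\|^2+2\lambda(D_\lambda q,q)-2\lambda(f,q)+2\lambda\sup_{y\in C}(-\xi(q,p),y).\tag{3.2}$$
All terms except the second are convex and lower semicontinuous. The second is convex and continuous if $D_\lambda\succeq0$, and weakly sequentially continuous if $D_\lambda$ is compact. ∎

Under Assumption 2.2 we single out the weight
$$\lambda_*=\frac{2\alpha}m,\qquad E=E_{\lambda_*}.$$
The operator $D_{\lambda_*}=K-\frac\alpha m(BB^*-m)$ is compact, and it is positive semidefinite exactly when (2.2) holds. The following lemma shows that this weight is also the price of the oscillations.

**Lemma 3.2.** *Let Assumption 2.2 hold. Let $q\in C$ and $p\in\mathcal P$ satisfy $G(q,p)<\infty$, and write $\xi=\xi(q,p)$. Suppose that*
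$$b_-\le q+\xi/\alpha\le b_+\quad\text{a.e. on } N=\{\xi>0,\ q>b_-\}\cup\{\xi<0,\ q<b_+\}.\tag{3.3}$$
*Then there are $p_n\rightharpoonup p$ with $T(p_n)\rightharpoonup q$ and $\|p_n\|^2\to E(q,p)$. If $E(q,p)\le\delta^2$, they can be chosen with $\|p_n\|\le\delta$.*

*Proof.* On $N$, put $b=b_-$ where $\xi>0$ and $b=b_+$ where $\xi<0$. By (3.1), $b$ is finite a.e. on $N$, and $G=\int_N\xi(q-b)\,dx$. The functions $q-b$ and $\xi$ have the same strict sign on $N$. Therefore
$$w=\alpha(q-b)+\xi\in L^2(N),\qquad\theta=\alpha(q-b)/w\in(0,1).$$

We use Lyapunov's convexity theorem in the following form: on a nonatomic space, given finitely many integrable functions $\varphi_k$, there is a characteristic function $\chi$ with $\int(\chi-\theta)\varphi_k\,dx=0$ for all $k$. Applying this to the first $n$ members of a dense sequence in $L^1(N)$ yields characteristic functions $\chi_n$ converging weakly* to $\theta$ in $L^\infty(N)$. Define
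$$z_n=\begin{cases}(\chi_n-\theta)w&\text{on }N,\\0&\text{elsewhere,}\end{cases}\qquad q_n=q+\frac{z_n}\alpha,\qquad\xi_n=\xi-z_n,\qquad p_n=p+\frac2mB^*z_n .\tag{3.4}$$
Then $z_n\rightharpoonup0$. Since $(\chi_n-\theta)^2=\chi_n(1-2\theta)+\theta^2$, we also have
$$\|z_n\|^2\to\int_N\theta(1-\theta)w^2\,dx=\alpha G .$$

On $N$, the pair $(q_n,\xi_n)$ equals $(q+\xi/\alpha,0)$ where $\chi_n=1$, and $(b,w)$ where $\chi_n=0$. Outside $N$ it equals $(q,\xi)$. By (3.3), $q_n\in C$. Moreover, $\xi_n>0$ implies $q_n=b_-$, and $\xi_n<0$ implies $q_n=b_+$. Thus $(\xi_n,y-q_n)\ge0$ for all $y\in C$.

A direct calculation gives
$$\xi(q_n,p_n)-\xi_n=\frac1\alpha Kz_n-\frac2m(BB^*-m)z_n=:\rho_n ,$$
and $\rho_n\to0$ strongly by compactness. So $q_n$ solves (2.1) with $h=f+Bp_n+\rho_n$. Consequently $\|T(p_n)-q_n\|\to0$ and $T(p_n)\rightharpoonup q$. Finally,
$$\|p_n\|^2=\|p\|^2+\frac4m(Bp,z_n)+\frac4{m^2}(BB^*z_n,z_n)\to\|p\|^2+\frac{4\alpha}mG=E(q,p).$$
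If $E(q,p)\le\delta^2$, projecting $p_n$ onto the ball of radius $\delta$ changes $p_n$ and $T(p_n)$ by terms that tend to zero in norm. ∎

**Theorem 3.3.** *Let Assumption 2.2 hold, and let $C$ be one-sided. For every $\delta\ge0$, the weak closure of $\{(T(p),p):\|p\|\le\delta\}$ is*
$$\mathcal R_\delta=\{(q,p)\in C\times\mathcal P:E(q,p)\le\delta^2\}.$$
*This set is weakly compact. It is convex if (2.2) holds.*

*Proof.* By Lemma 3.1, $\mathcal R_\delta$ contains all pairs $(T(p),p)$ with $\|p\|\le\delta$, is bounded and weakly sequentially closed, and is convex under (2.2). It is weakly compact by the Eberlein–Šmulian theorem.

Conversely, let $(q,p)\in\mathcal R_\delta$. At almost every point of $N$ with $\xi>0$, the bound $b_-$ is finite and smaller than $b_+$. Hence $b_+=+\infty$ there, and (3.3) holds. Points with $\xi<0$ are treated in the same way. Lemma 3.2 completes the proof. ∎

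*Remark* 3.4. Minimizing $E$ over $p$ and exchanging minimum and supremum [4, Chapter VI] shows that the closure of the attainable controls is
$$\Big\{q\in C:\ \sup_{y\in C}\big[2\lambda_*(Hq-f,q-y)-\lambda_*^2\|B^*(q-y)\|^2\big]\le\delta^2\Big\}.$$
This is a sublevel set of a regularized gap function of Fukushima's type [6]. For $\gamma=1$ in Remark 2.3, the condition becomes $\sup_{y\in C}(Hy-f,q-y)\le\delta^2/4$. Thus these merit functions measure exactly how large a perturbation is needed to approximate a given control weakly by optimal ones.

### 3.3. The first order worst case

We return to the nonlinear problem, with arbitrary box constraints. For $\lambda>0$, consider
$$\begin{aligned}&\text{maximize }&&(g,q)+(\ell,p)\\&\text{subject to }&&q\in\widehat{\mathcal Q},\qquad Hq-Bp\in\widehat{\mathcal Q}^*,\\&&&\|p\|^2+2\lambda(Hq-Bp,q)\le1 .\end{aligned}\tag{WP$(\lambda)$}$$
The first two constraints are pointwise sign conditions. Denote the optimal value by $s(\lambda)$.

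**Theorem 3.5.** *Let Assumption 2.2 hold. Strict complementarity is not required.*

(a) *Problem WP$(\lambda_*)$ has a solution, and $s=s(\lambda_*)$. The supremum in (2.3) is attained if and only if some solution satisfies $(Hq-Bp,q)=0$.*

(b) *If (2.2) holds, then WP$(\lambda_*)$ is convex.*

(c) *There is always $\kappa\in(0,1]$ with $H\succeq\kappa\frac\alpha mBB^*$. For every such $\kappa$, the problem WP$(\kappa\lambda_*)$ is convex, and*
$$s\le s(\kappa\lambda_*)\le s/\sqrt\kappa .$$

*Proof.* Take $C=\widehat{\mathcal Q}$ and $f=0$ in section 3.2, so that $T=Q'$. Since $C$ is a cone, $G=(\xi,q)$ if $\xi\in\widehat{\mathcal Q}^*$, and $G=\infty$ otherwise. The feasible set of WP$(\lambda)$ is therefore $\{E_\lambda\le1\}$. The objective is weakly continuous, so (a) and (b) follow from Theorem 3.3 and Lemma 3.1(a).

In (c), $\kappa$ exists by coercivity, and convexity follows from Lemma 3.1(c). Since $G\ge0$, we have $\kappa E\le E_{\kappa\lambda_*}\le E$. Hence
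$$\{E\le1\}\subset\{E_{\kappa\lambda_*}\le1\}\subset\{E\le1/\kappa\}.$$
As $E$ is positively homogeneous of degree two, the estimate follows. ∎

The bound $s\le s(\lambda)$ uses only Lemma 3.1(a). It is valid for every $\lambda>0$, even without Assumption 2.2.

When only the linear term of the cost is perturbed, $p$ can be eliminated.

**Corollary 3.6.** *Let $\omega$ be nonatomic, $\mathcal P=\mathcal Q$, $B=\mathrm{id}$, and $\ell=0$. Then*
$$s^2=\max_{q\in\widehat{\mathcal Q}}\Big[2(g,q)-4\alpha(Kq,q)-\|\widehat\Pi(\alpha q-Kq)\|^2\Big].\tag{3.5}$$
*The objective is concave if $K\succeq0$.*

*Proof.* By Theorem 3.5 and homogeneity, $s^2=\max[2(g,q)-E(q,p)]$. Substitute $p=Hq-\xi$ with $\xi\in\widehat{\mathcal Q}^*$. By (3.2),
$$E=\|\alpha q-Kq+\xi\|^2+4\alpha(Kq,q).$$
Moreau's decomposition gives $\min_{\xi\in\widehat{\mathcal Q}^*}\|z+\xi\|=\|\widehat\Pi z\|$. This proves (3.5) and shows that $z\mapsto\|\widehat\Pi z\|^2$ is convex. ∎

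Problem (3.5) has only box constraints. Its gradient requires two products with $K$, each costing one tangent and one adjoint solve.

Under strict complementarity, $\widehat\Pi$ is the restriction to the inactive set, and the objective in (3.5) becomes $2(g,q)-\|\widehat\Pi Hq\|^2$. Its maximum is $\|r\|^2$, where $r\in\widehat{\mathcal Q}$ solves $\widehat\Pi Hr=\widehat\Pi g$. Up to sign, this is the reduced form of the dual problem [8, (3.38)].

### 3.4. Perturbations of finite size

Now let the problem be linear-quadratic, that is,
$$F(q,p)=\tfrac12(Hq,q)-(f+Bp,q)+c(p).$$
With $C=\mathcal Q_{ad}$ we have $T=Q$. Define
$$W(t)=\sup\{I(q,p):q\in\mathcal Q_{ad},\ E(q,p)\le t\}.\tag{3.6}$$
This is a convex problem if (2.2) holds and $I$ is concave. Lemma 3.1(a) gives $V(\delta)\le W(\delta^2)$.

**Theorem 3.7.** *Let the problem be linear-quadratic, and let Assumption 2.2 hold.*

(a) *If $\mathcal Q_{ad}$ is one-sided and $I$ is weakly sequentially continuous, then $V(\delta)=W(\delta^2)$ for every $\delta\ge0$.*

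(b) *Let $b_\pm\in\mathcal Q$ with $b_+-b_-\ge\beta>0$, and let $I(q,p)=(g,q)+(\ell,p)$. Suppose that (2.2) holds, $g\in L^\infty(\omega)$, $K\in\mathcal L(L^2,L^\infty)$, $B$ is surjective, and $s>0$. Then there is $\delta_0>0$ such that $V(\delta)=W(\delta^2)$ for all $\delta\le\delta_0$.*

*Proof.* Part (a) follows from Theorem 3.3. For (b), we show that the maximizers in (3.6) satisfy (3.3) when $t>0$ is small. Lemma 3.2 then gives the claim. The case $t=0$ follows from Lemma 3.1(a).

By Lemma 3.1, maximizers exist, and $W$ is finite and concave. As $t\to0$, the maximizers converge weakly to $(q_0,0)$, the only point with $E=0$. So $W$ is continuous at $0$.

Let $\tau=\tau(t)$ be a supergradient of $W$ at $t>0$. For fixed $t'>0$,
$$\liminf_{t\to0}\tau(t)\ge\frac{W(t')-W(0)}{t'} .$$
By Lemma 2.4, $W(t')-W(0)\ge s\sqrt{t'}+o(\sqrt{t'})$. Since $s>0$, it follows that $\tau(t)\to\infty$ as $t\to0$.

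Let $(q,p)$ be a maximizer for a small $t$, so that $\tau>0$. For every $(q',p')\in\mathcal Q_{ad}\times\mathcal P$,
$$I(q',p')\le W(E(q',p'))\le I(q,p)+\tau\,(E(q',p')-t).$$
As $E(q,p)\le t$, the point $(q,p)$ maximizes $I-\tau E$ over $\mathcal Q_{ad}\times\mathcal P$.

The support function in (3.2) is continuous because $\mathcal Q_{ad}$ is bounded. The sum and chain rules for subdifferentials therefore provide $y\in\mathcal Q_{ad}$ with $(\xi,q-y)=G(q,p)$ such that $v=q-y$ satisfies
$$\ell=2\tau(p-\lambda_*B^*v),\qquad\Big(Hv+\xi-\frac g{2\tau\lambda_*},\,y'-q\Big)\ge0\quad\forall y'\in\mathcal Q_{ad}.\tag{3.7}$$
Since $B$ is surjective, $B^*$ is bounded below. The first relation in (3.7) gives $\|v\|=O(\sqrt t+1/\tau)$, which tends to zero. Hence, for small $t$,
$$\frac{\|g\|_\infty}{2\tau\lambda_*}+\|Kv\|_\infty\le\alpha\beta .$$

Where $\xi>0$, we have $y=b_-$. If also $q>b_-$, the variational inequality in (3.7) yields
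$$\alpha(q-b_-)+\xi\le\frac g{2\tau\lambda_*}-Kv\le\alpha\beta .$$
Thus $b_-\le q+\xi/\alpha\le b_+$ at these points. Where $\xi<0$ and $q<b_+$, the same argument gives $\alpha(q-b_+)+\xi\ge-\alpha\beta$. This proves (3.3). ∎

*Remark* 3.8. Let the assumptions of (a) hold and $\sigma>0$. By Lemmas 3.1(a) and 3.2, the bilevel problem of minimizing $I(Q(p),p)+\sigma\|p\|^2$ has the same infimum as $I+\sigma E$ on $\mathcal Q_{ad}\times\mathcal P$. If $I$ is convex and (2.2) holds, its global optimal value is therefore that of a convex problem.

Algorithm 3.1 collects the steps for the first order problem.

> **Algorithm 3.1.** *Worst-case sensitivity under Assumption 2.2 and (2.2).*
>
> 1. Solve OP$(0)$ and determine $\widehat{\mathcal Q}$.
> 2. Solve the convex problem WP$(2\alpha/m)$. Its value is $s$.
> 3. If the solution satisfies $(Hq-Bp,q)=0$, then $p$ is a worst direction.
> 4. Otherwise, form $p_n$ by (3.4) and project onto the unit ball to obtain a maximizing sequence.

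### 3.5. The role of the hypotheses

We now drop each of the three structural hypotheses in turn. The instances below are convex linear-quadratic problems whose state consists of finitely many averages of the control. In all of them,
$$\alpha=1,\qquad f=0,\qquad\mathcal Q_{ad}=\{q\ge0\},\qquad I=\int_\omega q\,dx,$$
and $K\succeq0$ has finite rank. Thus $q_0=\xi_0=0$ and $Q=Q'$.

**Theorem 3.9.** *Deciding whether $s^2$ is at least a given rational number is NP-hard in each of the following classes.*

(a) *$\omega$ is a finite set with rational weights, and $B=\mathrm{id}$.*

(b) *$\omega$ is an interval, and $B$ has finite rank.*

(c) *Assumption 2.2 holds with $m=1$, and $H\succeq(1-\varepsilon^2)BB^*$, where $\varepsilon\in(0,1)$ is any fixed rational number.*

*Proof.* We reduce from subset sum, maximum cut, and independent set, which are NP-hard [7].

(a) Let $Kq$ be the constant function $\int q\,dx$, and write $|A|$ for the total weight of $A\subset\omega$. Suppose that $\|p\|\le1$ and that $q=Q(p)$ has support $A$. With $t=\int q\,dx$, we have $q=p-t$ on $A$. Therefore
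$$t=\frac{\int_Ap\,dx}{1+|A|}\le\frac{\sqrt{|A|}}{1+|A|}.$$
For nonempty $A$, equality holds at $p=\chi_A/\sqrt{|A|}$, whose solution is $q=p/(1+|A|)$. Hence $s^2\ge1/4$ if and only if some subset has weight $1$.

In (b) and (c), take a graph with vertices $1,\dots,n$. Let $\omega=(0,n)$, and let $\chi_a$ be the characteristic function of $(a-1,a)$.

(b) Let $K=0$, and let $\mathcal P$ be the Euclidean space indexed by the edges. Let $B$ map the unit vector of an arbitrarily oriented edge $(a,a')$ to $\chi_a-\chi_{a'}$. Then $Q(p)=(Bp)^+$, and
$$s=\max_{A\subset\{1,\dots,n\}}\Big\|B^*\sum_{a\in A}\chi_a\Big\|.$$
Thus $s^2$ is the size of a maximum cut.

(c) Let $\mathsf A$ be the adjacency matrix, and put
$$\mathsf k=2\,\mathbf 1\mathbf 1^\top+\frac{\varepsilon^2}n(\mathrm{id}+\mathsf A)\succeq-\varepsilon^2\,\mathrm{id}.$$
For $q\in\mathcal Q$, write $x_a=(q,\chi_a)$. Define $\mathcal P=\mathcal Q\times\mathbb R^n$ and
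$$B(p',p'')=p'+\varepsilon\sum_ap''_a\chi_a,\qquad Kq=\sum_a(\mathsf kx+\varepsilon^2x)_a\chi_a .$$
Then $K\succeq0$, $m=1$, and
$$((H-BB^*)q,q)=x^\top\mathsf kx\ge-\varepsilon^2\|q\|^2\ge-\varepsilon^2(BB^*q,q).$$

By (3.2), $E\ge4x^\top\mathsf kx$. Equality holds for $q=\sum_ax_a\chi_a$ with $x\ge0$ and $p=2B^*q$, because $\xi$ then has the nonnegative cell values $\mathsf kx-(1+\varepsilon^2)x$. Theorem 3.5(a) gives
$$s=\max\{\mathbf 1^\top x:x\ge0,\ 4x^\top\mathsf kx\le1\}.$$
By the Motzkin–Straus theorem [15], the minimum of $x^\top(\mathrm{id}+\mathsf A)x$ on the unit simplex is $1/\iota$, where $\iota$ is the independence number. Hence $s^{-2}=8+4\varepsilon^2/(n\iota)$, and $s$ is strictly increasing in $\iota$. ∎

**Table 3.1.** *Evaluation of $s$ under Assumption 2.1.*

| Situation | Evaluation |
|---|---|
| Strict complementarity | one linear dual problem [8] |
| Assumption 2.2 and (2.2) | one convex problem, exact |
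| Assumption 2.2, with (2.2) weakened by a factor $\kappa<1$ | one convex problem, within $\kappa^{-1/2}$; exact value NP-hard |
| Finite-dimensional controls | NP-hard, even under (2.2) |
| Compact $B$ | NP-hard, even for $K=0$ |

## 4. Examples

### 4.1. Example 1

Let $\omega=\Omega$ be a bounded Lipschitz domain of measure one, $0<\alpha<1$, and $\varepsilon\ge0$. Consider
$$\text{minimize }\ \tfrac12\|u+\varepsilon\|^2+\tfrac\alpha2\|q\|^2-(p,q)\quad\text{subject to}\quad-\Delta u+u=q,\quad\partial_nu=0,\quad q\ge0 .$$
The perturbation is equivalent to the reference control $\bar q=p/\alpha$. As in the second example of [8], the quantity of interest is the total control action $t=\int_\Omega q\,dx$.

Write $u=Sq$. Here $K=S^2$, $B=\mathrm{id}$, $f=-\varepsilon$, and $q_0=0$. Since $\int_\Omega Sq\,dx=t$, formula (3.2) gives, whenever $\xi\ge0$,
$$E=\|p-2\alpha q\|^2+4\alpha\|Sq\|^2+4\alpha\varepsilon t\ge4\alpha(t^2+\varepsilon t).$$
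Equality holds exactly for the constants $q=t$ and $p=2\alpha t$. This pair is admissible, because $\xi=(1-\alpha)t+\varepsilon\ge0$. Theorem 3.7(a) yields
$$V(\delta)=\tfrac12\Big(\sqrt{\varepsilon^2+\delta^2/\alpha}-\varepsilon\Big).$$
For $\delta>0$, the unique maximizer has $q>0$ and $\xi>0$ everywhere. Hence no worst perturbation exists.

For $\varepsilon=0$, the whole domain is weakly active and $s=1/(2\sqrt\alpha)$. The linear dual problem predicts $0$ if this set is treated as active, and $1/(1+\alpha)$ if it is treated as inactive. Even the larger prediction falls short by an unbounded factor as $\alpha\to0$.

For $\varepsilon>0$, strict complementarity holds, and $i(p)=0$ whenever $p\le\varepsilon$. Every Taylor expansion in a bounded direction thus vanishes. Nevertheless, $V(\delta)\sim\delta^2/(4\alpha\varepsilon)$ as $\delta\to0$.

### 4.2. Example 2

The condition $s>0$ in Theorem 3.7(b) cannot be omitted. Let $\omega=(0,1)$, $\alpha=1$, $H=B=\mathrm{id}$, $f=-3$, $0\le q\le1$, and $I=\int q\,dx$. Then $s=0$, and
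$$Q(p)=\min\{1,(p-3)^+\}\le p^2/16$$
pointwise, with equality at $p=0$ and $p=4$. Thus $V(\delta)=\delta^2/16$ for $\delta\le4$.

On the other hand, the constants $q=t\in[0,1]$ and $p=2t$ give $\xi=3-t$ and $E=12t$. So $W(\delta^2)\ge\delta^2/12$ for $\delta^2\le12$. Here (3.3) fails, since the required oscillation would cross the upper bound.

## 5. Conclusion

For distributed controls and perturbations satisfying (2.2), the loss of strict complementarity replaces the linear dual problem by one convex problem, whose value is the exact worst-case sensitivity. The reason is that the penalty weight $2\alpha/m$ both prices oscillations correctly and preserves convexity. For linear-quadratic problems the construction also treats finite radii, under the conditions of Theorem 3.7.

If the perturbations are purely smoothing, we obtain only an upper bound, and Theorem 3.9 shows that exact evaluation is NP-hard in general. We have not treated discretization errors or exact formulas for large radii with two-sided bounds.

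## References

[1] L. Bai, J. E. Mitchell, and J.-S. Pang, *On convex quadratic programs with linear complementarity constraints*, Comput. Optim. Appl., 54 (2013), pp. 517–554.

[2] C. Christof and G. Wachsmuth, *Differential sensitivity analysis of variational inequalities with locally Lipschitz continuous solution operators*, Appl. Math. Optim., 81 (2020), pp. 23–62.

[3] S. Dempe, F. Harder, P. Mehlitz, and G. Wachsmuth, *Solving inverse optimal control problems via value functions to global optimality*, J. Global Optim., 74 (2019), pp. 297–325.

[4] I. Ekeland and R. Temam, *Convex Analysis and Variational Problems*, North-Holland, Amsterdam, 1976.

[5] M. Fazlyab, M. Morari, and G. J. Pappas, *Safety verification and robustness analysis of neural networks via quadratic constraints and semidefinite programming*, IEEE Trans. Automat. Control, 67 (2022), pp. 1–15.

[6] M. Fukushima, *Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems*, Math. Programming, 53 (1992), pp. 99–110.

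[7] M. R. Garey and D. S. Johnson, *Computers and Intractability*, Freeman, San Francisco, 1979.

[8] R. Griesse and B. Vexler, *Numerical sensitivity analysis for the quantity of interest in PDE-constrained optimization*, SIAM J. Sci. Comput., 29 (2007), pp. 22–48.

[9] J. Hart, B. van Bloemen Waanders, and R. Herzog, *Hyperdifferential sensitivity analysis of uncertain parameters in PDE-constrained optimization*, Int. J. Uncertain. Quantif., 10 (2020), pp. 225–248.

[10] T. Larsson and M. Patriksson, *A class of gap functions for variational inequalities*, Math. Programming, 64 (1994), pp. 53–79.

[11] K. Malanowski, *Sensitivity analysis for parametric optimal control of semilinear parabolic equations*, J. Convex Anal., 9 (2002), pp. 543–561.

[12] A. Megretski and S. Treil, *Power distribution inequalities in optimization and robustness of uncertain systems*, J. Math. Systems Estim. Control, 3 (1993), pp. 301–319.

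[13] P. Mehlitz and G. Wachsmuth, *The weak sequential closure of decomposable sets in Lebesgue spaces and its application to variational geometry*, Set-Valued Var. Anal., 27 (2019), pp. 265–294.

[14] F. Mignot, *Contrôle dans les inéquations variationelles elliptiques*, J. Funct. Anal., 22 (1976), pp. 130–185.

[15] T. S. Motzkin and E. G. Straus, *Maxima for graphs and a new proof of a theorem of Turán*, Canad. J. Math., 17 (1965), pp. 533–540.

[16] B. T. Polyak, *Convexity of nonlinear image of a small ball with applications to optimization*, Set-Valued Anal., 9 (2001), pp. 159–168.

[17] S. M. Robinson, *Strongly regular generalized equations*, Math. Oper. Res., 5 (1980), pp. 43–62.
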